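# Sharp Noise Threshold and Minimax Rates for Shuffled Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a function $f_*:[0,1]^d\to\mathbb R^m$ from $n$ random covariates and their noisy responses when the pairing between the two has been lost. We assume Hölder smoothness of order $s$, but neither linearity, monotonicity nor invertibility. For $d\ge\max\{2,m\}$, $s>d/m$ and $s\ge m+3/2$, we prove an all-or-nothing transition at the noise level
$$\sigma=n^{-1/(2s+2m-2-d/s)}.$$
With more noise, the covariates and responses can be asymptotically independent, and even the sign of a sine wave cannot be recovered. With less noise, a polynomial-time estimator recovers $f_*$ away from its critical values, and we determine the minimax error at every such noise level up to a factor $n^{o(1)}$. The error is the classical one with $n$ replaced by $\min\{n,\sigma^{-m},\sigma^{-(2s+2m-2)}/n\}$. In particular, it increases with the sample size in a polynomially wide range before the transition.

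## 1 Introduction

Suppose that we observe covariates $X=(x_1,\dots,x_n)$ and responses $Y=(y_1,\dots,y_n)$ related by
$$y_i=f_*(x_{\pi_*(i)})+\sigma z_i. \tag{1}$$
The $x_i$ are iid uniform on $[0,1]^d$, and the $z_i$ are iid $\mathcal N(0,I_m)$ and independent of $X$. Both the function $f_*$ and the permutation $\pi_*$ are unknown. Since $f_*$ will be of order one, we put $\mathsf{SNR}\triangleq1/\sigma^2$.

For linear $f_*$, Gaussian design and $m=1$, Lufkin, Wu and Xu [LWX24] sharpened the bounds of [PWC18]. They showed that exact and almost exact recovery of $\pi_*$ become possible at $\mathsf{SNR}=n^4$ and $\mathsf{SNR}=n^2$. Estimating the regression coefficient is much easier: in fixed dimension any diverging $\mathsf{SNR}$ suffices, and Gong, Wu and Xu [GWX26] found an all-or-nothing transition in slowly growing dimension.

The published results for nonparametric $f_*$ that we know of rely on monotonicity, under which the two marginal laws determine $f_*$. Without it they do not, because composing $f_*$ with a volume-preserving map leaves both marginals unchanged. The missing information must then come from the sampling fluctuations shared by $X$ and $Y$. These are blurred by the noise, and they can be confused with small ripples in the unknown density of the responses.

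This paper determines how much noise can be tolerated when $f_*$ is only known to be $s$-Hölder. The threshold is
$$\mathsf{SNR}=n^{2/\gamma},\qquad \gamma\triangleq2s+2m-2-\frac ds. \tag{2}$$
For scalar responses this is $n^{2s/(2s^2-d)}$, far less than what is needed to recover the permutation. Above the threshold, the minimax error is $n^{o(1)}\delta_n$, where
$$\delta_n\triangleq n^{-s/d}+\Big(\frac{\sigma^2}{n_{\rm eff}}\Big)^{\frac s{2s+d}},\qquad n_{\rm eff}\triangleq\min\Big\{n,\ \sigma^{-m},\ \frac{\sigma^{-(2s+2m-2)}}n\Big\}. \tag{3}$$

Throughout, $1\le m\le d$ and $s>d/m$ are fixed, and $\alpha\triangleq d/s$. Thus $\alpha<m<\gamma$. The norm $\|f\|_{C^s}$ bounds all derivatives of order less than $s$, as well as the $(s-\lceil s\rceil+1)$-Hölder seminorms of those of order $\lceil s\rceil-1$. We write $\mathcal F=\{f:\|f\|_{C^s}\le L\}$. Constants $c,C$ may depend on all fixed parameters. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$, uniformly over $\mathcal F$.

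## 2 Matched filtering and local polynomials

Fix a nonzero even $\psi\in C_c^\infty(\mathbb R^m)$ whose Fourier transform is nonnegative and whose moments of order at most $s$ vanish. For example, apply a high power of the Laplacian to an even bump and convolve the result with itself. Define
$$F(u)\triangleq\sum_{j=1}^n\psi\Big(\frac{y_j-u}\sigma\Big).$$

Where the response density is $(s-1)$-Hölder, $F(u)$ has size at most about
$$1+\sqrt{n\sigma^m}+n\sigma^{m+s-1}\asymp\sqrt{n/n_{\rm eff}}.$$
At $u=f_*(x_i)$, the response belonging to $x_i$ shifts the mean of $F(u)$ by a positive constant. Summed over the covariates in a cube of side $h$, these shifts become visible once $n_{\rm eff}h^d\gg1$. On such a cube $f_*$ is nearly a polynomial, so we can search for it exhaustively.

By adding independent noise if necessary, assume $\sigma\ge(\log^9n/n)^{s/d}$. This changes $\delta_n$ by at most a polylogarithmic factor. Choose $h$, with $1/h$ an integer, and $\Lambda$ such that
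$$h^{2s+d}\asymp\frac{\sigma^2\log^8n}{n_{\rm eff}},\qquad\Lambda=\sqrt{n/n_{\rm eff}}\,\log^2n. \tag{4}$$

Partition $[0,1]^d$ into cubes $Q$ of side $h$, with centers $x_Q$. The *candidates* on $Q$ are the $\mathbb R^m$-valued polynomials in $x-x_Q$ of degree less than $s$ with coefficients in $h^s\mathbb Z\cap[-L-1,L+1]$. A candidate $P$ is *admissible* if every $u\in P(Q)$ satisfies
$$|F(u)|\le\Lambda,\qquad\sum_j\psi^2\Big(\frac{y_j-u}\sigma\Big)\le\Lambda^2. \tag{5}$$
On $Q$, the estimator $\hat f$ is the admissible candidate that maximizes
$$T(P)\triangleq\sum_{i:\,x_i\in Q}F(P(x_i))-n\int_QF(P(x))\,dx. \tag{6}$$
If no candidate is admissible, we set $\hat f=0$ on $Q$.

There are polynomially many cubes and candidates, and the functions in (5) and (6) have polynomially bounded Lipschitz constants. They can therefore be evaluated on a grid, in polynomial time, with additive error one. The proof tolerates errors of this size.

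## 3 Main results

The response density can be singular at critical values of $f$, so we first measure the error away from them. Call $u\in\mathbb R^m$ a *$\tau$-regular value* of $f$ if the following holds for every closed face $E$ of $[0,1]^d$, including the cube itself: at each $x\in E$ with $|f(x)-u|\le\tau$, the $m$th singular value of the Jacobian of $f|_E$ is at least $\tau$. (This singular value is zero when $\dim E<m$.) Define
$$\ell_\tau(\hat f,f)\triangleq\sup\{|\hat f(x)-f(x)|:\ f(x)\text{ is a $\tau$-regular value of }f\},$$
with $\sup\emptyset=0$, and let
$$R_n\triangleq\inf_{\hat f}\sup_{f_*\in\mathcal F,\,\pi_*}\mathbb E\,\ell_\tau(\hat f,f_*).$$
Put $f_0(x)\triangleq(\sin2\pi x^{(1)},\dots,\sin2\pi x^{(m)})$, where superscripts denote coordinates.

**Theorem 1.** *Let $d\ge2$, $s>d/m$ and $s\ge m+3/2$. Let $L$ be sufficiently large and $\tau$ sufficiently small, depending on $d,m,s$. Fix $\epsilon>0$.*

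*(a) Minimax rate: If $\mathsf{SNR}\ge n^{2/\gamma+\epsilon}$, then*
$$n^{-o(1)}\delta_n\le R_n\le\delta_n\log^Cn.$$
*The upper bound is attained by the estimator of Section 2, and it holds for all $s>d/m$ and all $L,\tau>0$.*

*(b) Impossibility: If $\mathsf{SNR}\le n^{2/\gamma-\epsilon}$, then $R_n\ge c$. More precisely, take $\pi_*$ uniform. There are two priors, supported within $C^s$-distance $o(1)$ of $f_0$ and of $-f_0$ respectively, under which the laws of $(X,Y)$ are both within total variation $o(1)$ of a single law that makes $X$ and $Y$ independent.*

For scalar responses and $d\ge3$, the smoothness hypotheses reduce to $s>d$. The same threshold governs the usual loss on the whole cube.

**Corollary 1.** *Assume also that $s>d-m+1$, which is automatic for $m=1$. Restrict $\mathcal F$ to those $f$ for which $f(x_1)$ has a density of $L^{3/2}$-norm at most $L$. Then the minimax value of $\mathbb E\|\hat f-f_*\|_{L^2}^2$ tends to zero in case (a), and is at least $\|f_0\|_{L^2}^2-o(1)$ in case (b).*

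Up to factors $n^{o(1)}$, Theorem 1 gives five regimes.

| Noise level | Minimax error |
|---|---|
| $\sigma\le n^{-s/d}$ | $n^{-s/d}$ |
| $n^{-s/d}\le\sigma\le n^{-1/m}$ | $(\sigma^2/n)^{s/(2s+d)}$ |
| $n^{-1/m}\le\sigma\le n^{-1/(2s-2+m)}$ | $\sigma^{(m+2)s/(2s+d)}$ |
| $n^{-1/(2s-2+m)}\le\sigma\le n^{-1/\gamma-\epsilon}$ | $(n\sigma^{2s+2m})^{s/(2s+d)}$ |
| $\sigma\ge n^{-1/\gamma+\epsilon}$ | $1$ |

In the first two regimes the rates are those of regression with known pairs [Sto82]. In the third, additional observations do not help. In the fourth they hurt, because the relative size of the sampling fluctuations decreases with $n$ while the ripples in the density stay the same. One cannot avoid this by discarding observations, since one does not know which covariate to discard with which response. At the threshold the error jumps from about $\sigma$ to a constant.

It would be natural to expect the threshold at $\sigma=n^{-1/(2s-2+m)}$. Beyond that point the ripples can dominate the sampling fluctuations at every scale that survives the noise. Theorem 1 shows that estimation remains possible with polynomially more noise. The reason is that $f_*$ is fixed before the design is drawn, so its ripples are uncorrelated with the fluctuations of $X$ and can be averaged out. Estimation fails only when $n_{\rm eff}$ drops below $\sigma^{-d/s}$, the metric entropy of $\mathcal F$ at scale $\sigma$. Equating the two gives (2).

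## 4 Further related work

Shuffled and unlinked monotone regression are studied in [RW19, BDD21], and multivariate monotone maps in [SS22]. Durot and Mukherjee [DM24] let the noise vanish in the monotone model and show that shuffled data are then more informative than two independent samples. Chen et al. [CGKK26] allow arbitrary hypothesis classes, but use a graph of candidate pairs as side information. Their effective sample size equals one for a complete shuffle.

For $m=d$, (1) is a model of non-rigid point set registration [MS10]. Recovery thresholds for the permutation when the map is known or is a rotation appear in [KNW22, WWXY22].

Two papers are close to ours in method. The sliced-moment test of [GWX26] maximizes a matched filter over a net of linear functions, and (6) can be viewed as a local, band-pass version of it. Jiao, Wu and Xu [JWX25], extending Bai and Hsing [BH05], compute the second moment of the likelihood ratio for broken samples of unequal sizes with a known joint law. We use their decomposition into paths and cycles in Section 5.3.

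## 5 Proof of Theorem 1

Section 5.1 proves the upper bound. Section 5.2 develops a reduction, which is applied in Section 5.3 to prove part (b) and in Section 5.4 to prove the lower bound in part (a).

As in [LWX24], the central calculation is a sum over permutations organized by cycles. Two further difficulties arise here. First, the law of the responses is unknown, and the lower bound has to exploit this. We show that a small random deformation of the response space acts like the addition of many irrelevant responses. Second, the cycle weights have no closed form and are coupled through the random regression function. We bound their joint moments by induction on the cycle length. The lemmas are proved in Appendix A.

### 5.1 Proof of the upper bound

The estimator ignores the order of the responses, so take $\pi_*$ to be the identity. Since $\gamma>d/s$, we still have $\sigma\le n^{-1/\gamma-c}$ after adding noise as in Section 2. Hence, for large $n$,
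$$n_{\rm eff}\,\sigma^\alpha=\min\{n\sigma^\alpha,\ \sigma^{\alpha-m},\ \sigma^{-\gamma}/n\}\ge\log^9n.$$
By (4), it follows that $h^s=o(\sigma)$ and $nh^d\ge\log^8n$.

**Lemma 1.** *If $u_0$ is a $\tau$-regular value of $f\in\mathcal F$, then on the ball $B(u_0,\tau/2)$ the law of $f(x_1)$ has a density of $C^{s-1}$-norm at most $C$.*

Fix a cube $Q$ on which $f_*$ takes a $\tau$-regular value. Rounding the Taylor coefficients gives a candidate $P_*$ with $\sup_Q|P_*-f_*|\le Ch^s$. Let $\bar\psi(v)=\mathbb E\psi(v+z_1)$, and define
$$\vartheta(P)=h^{-d}\int_Q\bar\psi\Big(\frac{f_*-P}\sigma\Big),\qquad\Delta(P)=\min\Big\{1,\ \sup_Q\frac{|P-P_*|}\sigma\Big\}.$$

**Lemma 2.** *W.o.p., $P_*$ is admissible and every admissible $P$ satisfies*
$$\Big|\frac{T(P)-T(P_*)}{nh^d}-\big(\vartheta(P)-\vartheta(P_*)\big)\Big|\le C\Delta(P)\frac{h^s}\sigma.$$

The Fourier transform of $\bar\psi$ is rapidly decreasing and positive almost everywhere. Therefore $\bar\psi(0)-\bar\psi(v)\asymp\min\{1,|v|^2\}$. Also, a polynomial of bounded degree has norm at least half its maximum on a fixed fraction of $Q$. These two facts give
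$$\vartheta(P_*)-\vartheta(P)\ge c\Delta(P)^2-Ch^{2s}/\sigma^2.$$

By Lemma 2, the maximizer of (6) satisfies $c\Delta^2\le Ch^{2s}/\sigma^2+C\Delta h^s/\sigma$. Thus $\Delta\le Ch^s/\sigma<1$, and
$$\sup_Q|\hat f-f_*|\le Ch^s\le\delta_n\log^Cn.$$
A union bound covers all such cubes. Since $\hat f$ is bounded, the bound also holds in expectation. ∎

### 5.2 Reduction to a padded sample

From now on $\pi_*$ is uniform, and we identify the cube with the torus $\mathbb T^d$. Let $\mathrm{pr}:\mathbb T^d\to\mathbb T^m$ keep the first $m$ coordinates, and let $\Psi(u)=(\sin2\pi u^{(j)})_{j\le m}$. Thus $f_0=\Psi\circ\mathrm{pr}$. Call $g:\mathbb T^d\to\mathbb T^m$ *balanced* if it maps the uniform law to the uniform law.

In this subsection assume $n^{-1/(2s-2+m)}\le\sigma\le1$. Fix a small $\eta>0$. Choose an odd integer $M$ and a multiple $N$ of $M^m$ with
$$M\asymp n^\eta/\sigma,\qquad N\asymp n^{2-\eta}M^{-(2s-2+m)}. \tag{7}$$
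Since $2s-2+m\ge3m+1$, we have $M^m\le n^{1/3}$ and $N\ge n^{1/2}$ when $\eta$ is small.

Let $\Gamma\subset\mathbb T^m$ be the grid of spacing $1/M$. Let $B$ be the density of a sum of $k_0=\lceil2/\eta\rceil+5$ independent uniform vectors in $[-\frac12,\frac12]^m$. For $u\in\mathbb T^m$, the weights
$$a_v(u)\triangleq B(M(v-u)),\qquad v\in\Gamma,$$
form a probability vector $a(u)$. It describes a random rounding of $u$ to a grid point within distance $C/M$. Note that $\int a_v=M^{-m}$.

The *padded experiment* for a balanced $g$ is defined as follows. Round each $g(x_i)$ independently according to $a(g(x_i))$, and add $N$ independent uniform points of $\Gamma$. Reveal $X$ and the histogram $S^+$ of all $n+N$ grid points.

The first lemma says that the noise conceals the rounding.

**Lemma 3.** *There are probability densities $(q_v)_{v\in\Gamma}$ such that, for every $u$, the mixture $\sum_va_v(u)q_v$ is within total variation $O(n^{-2})$ of $\mathcal N(\Psi(u),\sigma^2I_m)$.*

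The second says that a smooth deformation can imitate the padding.

**Lemma 4.** *There is a random diffeomorphism $\Phi$ of $\mathbb T^m$, independent of $X$, that always satisfies*
$$\|\Phi-\mathrm{id}\|_{C^s}=o(1),\qquad\|\Phi-\mathrm{id}\|_\infty=o(M^{-m-1}),$$
*and has the following property. For balanced $g$, let $\tilde S$ be the histogram of independent roundings of the points $\Phi(g(x_i))$. Then, uniformly in $g$,*
$$\mathrm{TV}\big((X,\tilde S),\ (X,S^+-NM^{-m}\mathbf 1)\big)=o(1).$$

Given $S^+$, subtract $NM^{-m}$ from each count, draw that many points from each $q_v$, and shuffle them. Output anything if a count is negative. Lemmas 3 and 4 show the following.

> **(R)** A Markov kernel that acts on $S^+$ alone, and does not depend on $g$, turns the padded experiment for $g$ into model (1) with the random function $f_*=\Psi\circ\Phi\circ g$, up to total variation $o(1)$.

We also need volume-preserving bumps, and here we use $d\ge2$. Let $\chi\in C_c^\infty((0,1)^d)$ equal one near $[\frac1{10},\frac9{10}]^d$. For each $j\le m$ choose $j'\ne j$, and set
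$$V_j=\partial_{j'}(x^{(j')}\chi)\,e_j-\partial_j(x^{(j')}\chi)\,e_{j'}. \tag{8}$$
This field is divergence-free and equals $e_j$ on $[\frac1{10},\frac9{10}]^d$.

### 5.3 Proof of impossibility below the threshold

Additional noise can be simulated, so we may take $\sigma=n^{-1/\gamma+\epsilon/2}$ with $\epsilon$ small. Since $\gamma>2s-2+m$, Section 5.2 applies. Put $R=\lceil n^\eta\rceil$ and $\phi_r(b)=\min\{1,(r/b^s)^m\}$.

The next lemma supplies the prior. Its conclusion is an analogue, for balanced maps, of local nondeterminism for Gaussian fields [Pit78].

**Lemma 5.** *There is a random balanced $g$, always satisfying $\|g-\mathrm{pr}\|_{C^s}=o(1)$, such that for all $x,w_1,\dots,w_t\in\mathbb T^d$, $u\in\mathbb T^m$ and $1/M\le r\le1$,*
$$\mathbb P\big[|g(x)-u|\le r\ \big|\ g(w_1),\dots,g(w_t)\big]\le CR^{(s+1)m}\Big(r^\alpha+\sum_{j\le t}\phi_r(|x-w_j|)\Big).$$

For independent copies $g,g'$ of this map, define the matrix
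$$K(v,v')\triangleq M^m\int a_v(g(x))\,a_{v'}(g'(x))\,dx,\qquad v,v'\in\Gamma.$$
It is doubly stochastic because $g$ and $g'$ are balanced. The following bound on its traces is the key estimate.

**Lemma 6.** *For all positive integers $k_1,\dots,k_l$ with sum $k$,*
$$\mathbb E\prod_{j=1}^l\operatorname{Tr}K^{k_j}\le k^l\big(CR^{(s+1)m}M^{m-\alpha}\big)^k.$$

We now prove part (b). The histogram $S^+$ is equivalent to a uniformly shuffled list $(v_1,\dots,v_{n+N})$. Let $\mathbb P_0$ be the law under which this list is iid uniform and independent of $X$. Averaged over $g$, the padded experiment has likelihood ratio
$$\mathcal L=\mathbb E_{g,\iota}\prod_{i=1}^nM^ma_{v_{\iota(i)}}(g(x_i)),$$
where $\iota:[n]\to[n+N]$ is a uniform injection. Taking two copies and integrating over $X$ gives
$$\mathbb E_0\mathcal L^2=\mathbb E\prod_{i=1}^nM^mK(v_{\iota(i)},v_{\iota'(i)}).$$

By symmetry take $\iota(i)=i$. The edges $i\to\iota'(i)$ form disjoint paths and cycles. After averaging over the $v_j$, each path contributes $1$ and each $k$-cycle contributes $\operatorname{Tr}K^k\ge0$.

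Bound each cycle factor by $1+\operatorname{Tr}K^k$ and expand the product. A prescribed permutation of a $k$-element subset of $[n]$ is a restriction of $\iota'$ with probability $(n+N-k)!/(n+N)!$. Therefore
$$\mathbb E_0\mathcal L^2\le1+\sum_{k\ge1}\frac{(n/N)^k}{k!}\sum_{\pi\in S_k}\mathbb E\prod_{O\text{ cycle of }\pi}\operatorname{Tr}K^{|O|}.$$

If $\mathfrak c(\pi)$ denotes the number of cycles of $\pi$, then
$$\sum_{\pi\in S_k}k^{\mathfrak c(\pi)}=k(k+1)\cdots(2k-1)\le4^kk!.$$
Lemma 6 thus bounds $\mathbb E_0\mathcal L^2-1$ by $\sum_{k\ge1}\lambda^k$, where, by (7),
$$\lambda=CR^{(s+1)m}M^{m-\alpha}\,\frac nN=n^{O(\eta)}\,\frac{\sigma^{-\gamma}}n=n^{O(\eta)-\gamma\epsilon/2}.$$
For small $\eta$ this tends to zero, so the padded experiment is within total variation $o(1)$ of $\mathbb P_0$.

Replacing $g$ by $g(\cdot+\frac12\mathbf 1)$ only translates $X$, which preserves $\mathbb P_0$. By (R), the two priors
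$$\Psi\circ\Phi\circ g\qquad\text{and}\qquad\Psi\circ\Phi\circ g(\cdot+\tfrac12\mathbf 1)$$
therefore produce laws within $o(1)$ of the same product law. They are supported within $C^s$-distance $o(1)$ of $f_0$ and $-f_0$ respectively.

Finally, let $x_0=\frac1{12}\mathbf 1$. Every critical value of $\pm f_0$ on any face has a coordinate in $\{0,\pm1\}$, whereas $\pm f_0(x_0)=\pm\frac12\mathbf 1$. For small fixed $\tau$ and large $n$, the value $f_*(x_0)$ is thus $\tau$-regular under both priors. Le Cam's two-point bound gives $R_n\ge c$. ∎

### 5.4 Proof of the lower bound above the threshold

We need to bound the information that an unordered sample carries about a small perturbation. Consider $n_1$ iid pairs $(x,y)$, where $y$ has conditional density $p=p_t(\cdot|x)$ and the law of $x$ does not depend on $t$. Consider also $n_2$ iid *partners* $(x',y')$, independent of these pairs, where $y'$ has a fixed positive conditional density $q=q(\cdot|x')$.

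A dot denotes $\partial_t$. We assume that differentiation under the integral is valid and that $\dot p=0$ wherever $p=0$. Both conditions hold in our applications.

**Lemma 7.** *Suppose that, at a given $t$, a weight $w(x,x')$ satisfies $\mathbb E_{x'}w=1$ for all $x$, and $\mathbb E_x[w\,\dot p(y|x)]=0$ for all $x',y$. Let $H$ be a function of all the data that is symmetric in the $n_1+n_2$ responses, with $|H|\le1$. Then*
$$|\partial_t\mathbb EH|^2\le\frac{2n_1}{n_2}\,\mathbb E\Big[w^2\Big(\int\frac{\dot p^2}p\int\frac{p^2}q+\int\frac{\dot p^2}q\Big)\Big].$$

Fix a small $\epsilon'>0$, and now define $h$ by $h^s=n^{-\epsilon'}\delta_n$. Let $D:\mathbb T^d\to\mathbb T^d$ double the last coordinate, and let $Q$ be the cube of side $h$ centered at $D(x_0)$. Let $T_t$ be the flow of the field obtained by rescaling $V_1$ to $Q$ and giving it amplitude $h^s$.

The set $D^{-1}Q$ has two components. For $0\le t\le1$, let $g_t$ equal $\mathrm{pr}\circ T_t\circ D$ on the component containing $x_0$, equal $\mathrm{pr}\circ T_{-t}\circ D$ on the other, and equal $\mathrm{pr}\circ D$ elsewhere. Each $g_t$ is balanced and bounded in $C^s$. The two components move with opposite velocities, so for uniform $x$,
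$$\mathbb E[\dot g_t(x)\mid g_t(x)]=0,\qquad\mathbb E|\dot g_t(x)|^2\le Ch^{2s+d}. \tag{9}$$

The values $\Psi(g_0(x_0))$ and $\Psi(g_1(x_0))$ are at distance of order $h^s$. They are $\tau$-regular for the same reason as in Section 5.3, since $\|g_t-g_0\|_{C^1}=o(1)$. It remains to show that $t=0$ and $t=1$ cannot be distinguished. We treat each term of (3) in turn.

*The terms $n^{-s/d}$ and $n_{\rm eff}=n$.* Take $f_*=\Psi\circ g_t$ and reveal $\pi_*$. The total variation distance is at most $nh^d$, and the Kullback–Leibler divergence is at most $Cnh^{2s+d}/\sigma^2$.

*The term $n_{\rm eff}=\sigma^{-m}$.* Take $f_*=\Psi\circ g_t$ and split the sample into two halves. Differentiate in one half at a time, using the other half as partners, with
$$w=(2\sigma)^{-m}\,\mathbf 1\{|g_t(x)-g_t(x')|_\infty\le\sigma\}.$$
The conditions of Lemma 7 follow from balance and (9). Where $w\ne0$, the Gaussian densities $p$ and $q$ have means within $C\sigma$ of each other. Hence $\int p^2/q\le C$, and both $\int\dot p^2/p$ and $\int\dot p^2/q$ are at most $C|\dot g_t|^2/\sigma^2$. Integrating over $t$ gives
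$$\mathrm{TV}^2\le C\sigma^{-m}\,h^{2s+d}/\sigma^2.$$

*The term $n_{\rm eff}=\sigma^{-(2s+2m-2)}/n$.* This term is the minimum only when $\sigma\ge n^{-1/(2s-2+m)}$, so Section 5.2 applies. Use Lemma 7 in the padded experiment, with the $N$ added points as partners, $p=a(g_t(x))$, $q=M^{-m}$ and $w=1$.

Since $B$ is nonnegative with bounded second derivatives, $|\nabla B|^2\le CB$. Therefore
$$\sum\dot p^2/p\le CM^2|\dot g_t|^2,\qquad\sum p^2/q\le M^m,\qquad\sum\dot p^2/q\le CM^{m+2}|\dot g_t|^2.$$
It follows that
$$\mathrm{TV}^2\le C\,\frac nN\,M^{m+2}h^{2s+d}=n^{O(\eta)}\,\frac{\sigma^{-(2s+2m-2)}}n\cdot\frac{h^{2s+d}}{\sigma^2}.$$

By (R), this bound transfers, up to $o(1)$, to the priors $\Psi\circ\Phi\circ g_0$ and $\Psi\circ\Phi\circ g_1$. Since $\delta_n\ge\sigma^{1+m/2}$ and $\sigma\le n^{-1/\gamma}$, for small $\epsilon'$ we have $\|\Phi-\mathrm{id}\|_\infty=o(\sigma^{m+1})=o(h^s)$. The values at $x_0$ therefore remain $\tau$-regular and separated by $ch^s$.

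For $\eta$ small relative to $\epsilon'$, the bound corresponding to the dominant term of (3) is $o(1)$. Hence $R_n\ge cn^{-\epsilon'}\delta_n$ for every small $\epsilon'$. ∎

## 6 Conclusions and open problems

We have located the noise threshold for estimating a smooth function from shuffled data and found the minimax rate on both sides of it. In fixed dimension, both are attained in polynomial time.

Our lower bound at the threshold requires $s\ge m+3/2$, through Lemma 4. The upper bound holds for every $s>d/m$, and we do not know whether (2) is sharp in the remaining range. For scalar responses with $s>d\ge2$, this leaves only $d=2$ and $2<s<5/2$. We have not treated $s\le d/m$.

It would also be useful to determine the width of the transition, the rates near critical values, and the cost of not knowing the design density, which (6) uses for centering.

## Appendix A Additional proofs

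### A.1 Joint moments of cycle weights: proof of Lemma 6

Condition on $g'$ throughout. Let
$$\kappa(u,u')=M^m\sum_va_v(u)a_v(u').$$
This kernel integrates to one in each variable, and $\kappa(u,u')\le M^m\mathbf 1\{|u-u'|\le C/M\}$. With $x_{k+1}=x_1$,
$$\operatorname{Tr}K^k=\int\prod_{i=1}^k\kappa\big(g(x_i),g'(x_{i+1})\big)\,dx_1\cdots dx_k. \tag{10}$$

Given $g$, let $\mu$ be the law of the Markov chain in which $x_1$ is uniform and $x_{i+1}$ has density $\kappa(g(x_i),g'(\cdot))$. Both maps are balanced, so the chain is stationary. Define
$$A_k(r)=\mu\big(|g(x_k)-g'(x_1)|\le r\big).$$
Then $\operatorname{Tr}K^k\le M^mA_k(C/M)$.

We first show that a near return of the chain closes a shorter cycle. For $j<k$ and $b\ge1/M$,
$$\mu(|x_k-x_j|\le b)\le Cb^{d-m}A_{k-j}(Cb). \tag{11}$$
Indeed, $g'$ is Lipschitz and $|g(x_{k-1})-g'(x_k)|\le C/M$. The event therefore forces $|g(x_{k-1})-g'(x_j)|\le Cb$, which has probability $A_{k-j}(Cb)$ by stationarity.

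Given the past, $x_k$ has density at most $M^m$ and lies in a set of the form $\{x:|g'(x)-u|\le C/M\}$. Since $g'-\mathrm{pr}$ has Lipschitz constant $o(1)$, fixing the last $d-m$ coordinates cuts this set in a section of diameter $O(1/M)$. Its intersection with a ball of radius $b$ thus has volume at most $CM^{-m}b^{d-m}$. This proves (11).

Let $\beta=C_1R^{(s+1)m}$ with $C_1$ a large constant, and let $\Theta=\beta M^{m-\alpha}\ge2$. We claim that for every nonnegative function $H$ of $g(w_1),\dots,g(w_t)$ and every $r\ge1/M$,
$$\mathbb E[HA_k(r)]\le(t+1)\,\beta\,\Theta^{k-1}r^\alpha\,\mathbb EH. \tag{12}$$

The claim is trivial for $r\ge1$. For $r<1$ we use induction on $k$. The density of $(x_1,\dots,x_k)$ under $\mu$ depends on $g$ only through $g(x_1),\dots,g(x_{k-1})$. Apply Lemma 5 at $x_k$, conditioning on these values and on the $g(w_j)$, and then integrate. This gives
$$\mathbb E[HA_k(r)]\le CR^{(s+1)m}\,\mathbb E\Big[H\int\Big(r^\alpha+\sum_{j\le t}\phi_r(|x_k-w_j|)+\sum_{j<k}\phi_r(|x_k-x_j|)\Big)d\mu\Big]. \tag{13}$$
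Because $x_k$ is uniform and $sm>d$, each term of the first sum integrates to at most $Cr^\alpha$.

For the second sum, which is empty when $k=1$, put $b_i=2^ir^{1/s}\ge1/M$. Then
$$\phi_r(b)\le C\sum_{i\ge0}2^{-ism}\mathbf 1\{b\le b_i\},\qquad b_i^{d-m+\alpha}\le2^{id}r^\alpha M^{m-\alpha}.$$
By (11) and the induction hypothesis, the $j$th term contributes at most
$$C(t+1)\beta\,\Theta^{k-j-1}\,\mathbb EH\sum_{i\ge0}2^{-ism}b_i^{d-m+\alpha}\le C(t+1)\,\Theta^{k-j}r^\alpha\,\mathbb EH.$$
After summing over $j$, the right side of (13) is at most $CR^{(s+1)m}(t+1)\Theta^{k-1}r^\alpha\,\mathbb EH$. Here $C$ does not depend on $k$, $t$ or $C_1$. Taking $C_1\ge C$ proves (12).

Consequently,
$$\mathbb E[H\operatorname{Tr}K^k]\le C(t+1)\,\Theta^k\,\mathbb EH.$$
Now consider the product in the lemma. By (10), the product of all its traces but one is an integral of nonnegative functions of $g$ at fewer than $k$ points. We may therefore remove the traces one at a time, the $j$th at a cost of $Ck\,\Theta^{k_j}$. This proves the lemma. ∎

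### A.2 Proof of Lemma 1

Take a fixed smooth partition of unity whose supports have a small diameter, depending on $\tau$ and $L$. Consider a member $\chi$ whose support meets $f^{-1}B(u_0,\tau/2)$. Freeze at $0$ or $1$ each coordinate in which this support touches the boundary. This defines a nearby face.

By regularity on that face and the Hölder continuity of $Df$, there are $m$ unfrozen coordinates whose Jacobian block $A$ has bounded inverse and is nearly constant around the support. Write $x''$ for the other $d-m$ coordinates. Then $x\mapsto(f(x),x'')$ is a diffeomorphism there, with inverse bounded in $C^s$.

The contribution of $\chi$ to the density at $u$ is
$$\int\frac{\chi}{|\det A|}\big(x(u,x'')\big)\,dx''.$$
In the chosen $m$ coordinates, $\chi$ is supported away from the boundary. The integrand, extended by zero, is therefore bounded in $C^{s-1}$ as a function of $u$. Summing over the partition proves the lemma. ∎

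### A.3 Proof of Lemma 2

Let $u_0$ be a $\tau$-regular value taken by $f_*$ on $Q$. For $I\subset[n]$, let $F_I$ be the sum defining $F$ restricted to $j\notin I$.

Let $|u-u_0|\le\tau/4$. Condition on $z_j$, which satisfies $\sigma|z_j|\le\tau/8$ w.o.p. Lemma 1 and the vanishing moments show that $\psi((y_j-u)/\sigma)$ has mean $O(\sigma^{m+s-1})$ and second moment $O(\sigma^m)$. The same holds with $\nabla\psi$ in place of $\psi$.

Bernstein's inequality and a polynomially fine net give, for each fixed $I$, w.o.p.
$$\sup_{|u-u_0|\le\tau/4}\big(|F_I(u)|+\sigma|\nabla F_I(u)|\big)=o(\Lambda). \tag{14}$$
They also show that the second sum in (5) is $o(\Lambda^2)$ on this ball. The ball contains the $\sigma$-neighborhood of $P_*(Q)$, so $P_*$ is admissible.

Fix a candidate $P$, write $\Delta=\Delta(P)$, and set
$$W(x,y)=\mathbf 1_Q(x)\Big[\psi\Big(\frac{y-P(x)}\sigma\Big)-\psi\Big(\frac{y-P_*(x)}\sigma\Big)\Big],\qquad\overline W(x,y)=W(x,y)-\int W(x',y)\,dx'.$$
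Then $|W|\le C\Delta$ and $T(P)-T(P_*)=\sum_{i,j}\overline W(x_i,y_j)$.

*Off-diagonal terms.* Let $I$ be a uniformly random subset of $[n]$, and put $U_I=\sum_{i\in I,\,j\notin I}\overline W(x_i,y_j)$. The off-diagonal sum equals $4\,\mathbb E_IU_I$. We claim that, w.o.p. over the data and $I$, admissibility of $P$ implies
$$b_I\triangleq\sup_Q|F_I\circ P-F_I\circ P_*|\le C\Delta\Lambda\log n.$$
For $\Delta<1$, this follows from the gradient bound in (14). For $\Delta=1$, use (14) for $F_I\circ P_*$. For $F_I\circ P$, condition on the data and apply Hoeffding's inequality over $I$, using (5) and a net of $Q$.

Given $I$ and $(y_j)_{j\notin I}$, the variable $U_I$ is a sum of independent centered terms. They are bounded by $2b_I$ and have total variance at most $nh^db_I^2$. Hence, w.o.p., admissibility implies
$$|U_I|\le C\Delta\Lambda\sqrt{nh^d}\,\log^2n. \tag{15}$$
By Markov's inequality, w.o.p. over the data this implication fails for at most a fraction $n^{-2}$ of the sets $I$. Since always $|U_I|\le Cn^2\Delta$, the bound (15) holds for $\mathbb E_IU_I$ as well.

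*Diagonal terms.* The sum $\sum_iW(x_i,y_i)$ has mean $nh^d(\vartheta(P)-\vartheta(P_*))$. By Bernstein's inequality, w.o.p. it deviates from this mean by at most $C\Delta\sqrt{nh^d}\log n$. For admissible $P$, the centering contributes at most $h^db_\emptyset\le C\Delta\Lambda$.

By (4), $\Lambda\sqrt{nh^d}\log^2n\asymp nh^d\cdot h^s/\sigma$. A union bound over the candidates finishes the proof. ∎

### A.4 Proof of Lemma 3

Write the rounded point as $u+Z/M$. The Fourier transform
$$\hat B(\omega)=\prod_j\Big(\frac{\sin\pi\omega_j}{\pi\omega_j}\Big)^{k_0}$$
vanishes to order $k_0$ at each nonzero integer point. By Poisson summation, the moments of $Z$ of order less than $k_0$ equal those of $B$, whatever $u$ is. This is the classical polynomial reproduction property of B-splines. Hence there is a polynomial $A$, independent of $u$, with
$$A(\omega)\,\mathbb Ee^{\langle Z,\omega\rangle}=1+O(|\omega|^{k_0}).$$

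Let $\varphi_u$ be the density of $\mathcal N(\Psi(u),\sigma^2I_m)$, and let $\tilde q_u=A(\nabla_u/M)\varphi_u$. Each derivative of order $j$ in $u$ satisfies
$$|\partial_u^j\varphi_u(y)|\le C\sigma^{-j}\big(1+|y-\Psi(u)|/\sigma\big)^j\varphi_u(y).$$
Taylor's formula in $L^1$ therefore gives
$$\|\mathbb E\tilde q_{u+Z/M}-\varphi_u\|_1\le C(M\sigma)^{-k_0}=O(n^{-2}).$$

Moreover, $\int\tilde q_u=1$, and $\tilde q_u(y)\ge0$ whenever $|y-\Psi(u)|/\sigma\le cM\sigma$. Since $M\sigma\asymp n^\eta$, the negative part of $\tilde q_u$ has mass $n^{-\omega(1)}$. Take $q_v$ to be the normalized positive part of $\tilde q_v$. ∎

### A.5 Proof of Lemma 4

Let $v_1,\dots,v_N$ be the added points, and let $G$ be their histogram minus $NM^{-m}\mathbf 1$. Let $S$ be the histogram of the roundings of $u_i=g(x_i)$. We must compare $(X,\tilde S)$ with $(X,S+G)$.

*Construction of $\Phi$.* Define the real vector field $\theta$ and the function $\xi$ by
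$$\theta(u)=\frac1n\sum_{j=1}^N\ \sum_{k\in\mathbb Z^m:\,0<|k|_\infty<M/2}\frac{\mathrm ik}{2\pi|k|^2}\,\frac{e^{2\pi\mathrm i\langle k,u-v_j\rangle}}{\hat B(k/M)},\qquad\xi=-\operatorname{div}\theta.$$
Here $\hat B(k/M)\ge c$. Fourier inversion on $\Gamma$ shows that
$$n\int a_v\,\xi=G_v\qquad\text{for all }v\in\Gamma. \tag{16}$$

A derivative of $n\theta$ of order $l$ is a sum of $N$ iid centered terms. With $\Sigma_l=\sum_k|k|^{2l-2}$, each term has variance at most $C\Sigma_l$ and size at most $C(M^m\Sigma_l)^{1/2}$. We have $\Sigma_0\le CM^{m-1}$, and $\Sigma_l\le CM^{m+2l-2}$ for $l\ge1$.

Put $\varepsilon_n=Cn^{-\eta/2}\log n$. Bernstein's inequality, a net and (7) give, w.o.p.,
$$\|\theta\|_\infty\le\varepsilon_nM^{1/2-s},\qquad\|\partial^l\theta\|_\infty\le\varepsilon_nM^{l-s}\quad(1\le l\le\lceil s\rceil+1). \tag{17}$$

If (17) fails, set $\Phi=\mathrm{id}$. Otherwise, following Moser [Mos65], let $\Phi$ be the time-one flow of the field $\theta/(1+t\xi)$, $0\le t\le1$. By the continuity equation, $\Phi$ maps the uniform law to the density $1+\xi$.

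By Leibniz's rule and $s\ge3/2$, this field obeys the bounds (17) for $l\le\lceil s\rceil$, up to a constant. By interpolation its $C^s$-norm is $O(\varepsilon_n)$. Grönwall's inequality then gives $\|\Phi-\mathrm{id}\|_{C^s}=o(1)$. Also,
$$\|\Phi-\mathrm{id}\|_\infty\le C\varepsilon_nM^{1/2-s}=o(M^{-m-1}),$$
because $s\ge m+3/2$.

*Coupling.* Condition on added points that satisfy (17). The $u_i$ are iid uniform, so (16) gives $\mathbb E(\tilde S-S)=G$. To absorb the fluctuation of $\tilde S-S$, we extract Bernoulli parts, as in [McD80].

Regard $\Gamma$ as a nearest-neighbor graph with edges oriented in the positive coordinate directions. Let $b_i$ be the grid point nearest to $u_i$. Both $a(u_i)$ and $a(\Phi(u_i))$ give mass at least some $c_0>0$ to $b_i$ and to each $b_i+e_j/M$. Couple the two roundings as follows.

- With probability $c_0$, choose one of the $m$ edges leaving $b_i$ uniformly. Let a fair coin select one of its endpoints as the value of both roundings.
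- Otherwise, use a maximal coupling of the two residual laws.

The two roundings differ with probability at most $CM\|\Phi-\mathrm{id}\|_\infty=o(M^{-m})$, and they are always $O(1)$ edges apart.

For each $i$, send a unit flow along a fixed shortest path from the first rounding to the second. Let $J$ be the sum of these iid flows, and let $\partial$ denote net inflow at the vertices. Then
$$\partial(J-\mathbb EJ)=\tilde S-S-G,\qquad\mathbb E\|J-\mathbb EJ\|_2^2=o(nM^{-m}).$$
The vector $\tilde S-S-G$ has integer entries. By the integrality theorem for network flows, there is an integer flow $J'$ with the same net inflows as $J-\mathbb EJ$ that differs from it by at most one on each edge.

*Comparison.* Condition on everything except the coin outcomes. This fixes $X$ and $J'$. If edge $e$ carries $N_e$ coins, then
$$S+G=S^\circ+\partial H,\qquad\tilde S=S^\circ+\partial(H+J'),$$
where $S^\circ$ is fixed and the $H_e\sim\mathrm{Bin}(N_e,\frac12)$ are independent.

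The Hellinger distance between $\mathrm{Bin}(k,\frac12)$ and its unit shift is $O(k^{-1/2})$. By the triangle inequality and tensorization, the conditional total variation distance is at most $C(\sum_eJ_e'^2/N_e)^{1/2}$.

Each $N_e$ is $\mathrm{Bin}(n,c_0M^{-m}/m)$, so w.o.p. all of them are at least $cnM^{-m}$. Averaging and applying Jensen's inequality bounds the total variation distance by
$$o(1)+C\Big(\frac{M^m}n\big(o(nM^{-m})+M^m\big)\Big)^{1/2}=o(1).$$
None of these bounds depends on $g$. ∎

### A.6 Proof of Lemma 5

Let $h_j=R^{-j}$ for $1\le j\le j_0$, where $j_0$ is a constant with $h_{j_0}\le M^{-2}$. For each level $j$ and each shift $\omega\in\{0,\frac12\}^d$, partition $\mathbb T^d$ into cubes of side $h_j$ with corners in $h_j(\mathbb Z^d+\omega)$. Give each cube an independent uniform vector $\zeta\in[-1,1]^m$.

On each cube, apply the time-one flow of the field $\sum_i\zeta_iV_i$ from (8), rescaled to the cube and given amplitude $h_j^s/R$. Call the resulting map of $\mathbb T^d$ a *layer*. Each layer preserves volume and is within $O(1/R)$ of the identity in $C^s$. It translates the part of each cube corresponding to $[\frac15,\frac45]^d$ by $(h_j^s/R)(\zeta,0)$.

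Define $g$ by applying all layers, coarsest first, followed by $\mathrm{pr}$. There are boundedly many layers, so $g$ is balanced and $\|g-\mathrm{pr}\|_{C^s}=O(1/R)$.

Let $b=\min\{1,\min_i|x-w_i|\}$. Since $\phi_r(1)\le r^\alpha$, it suffices to bound the conditional probability by $CR^{(s+1)m}\phi_r(b)$. We may assume $b^s>r$, so that $b>1/M$. Let $j$ be the first level with $h_j\le b/(4\sqrt d)$. Then $h_j\ge cb/R$.

Condition on all levels before $j$. For some shift $\omega$, the current image of $x$ lies in the part $[\frac14,\frac34]^d$ of a level-$j$ cube. Condition on every random vector except the vector $\zeta$ of this cube.

Earlier layers of level $j$ move points by $o(h_j)$, so the chosen layer translates the image of $x$ by $(h_j^s/R)(\zeta,0)$. When this layer is applied, the images of the $w_i$ are at distance at least $b/2$ from that of $x$. They lie outside the cube, so no $g(w_i)$ depends on $\zeta$.

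The composition of the remaining layers differs from the identity by an $O(1/R)$-Lipschitz map. Thus $\zeta\mapsto g(x)$ multiplies distances by at least $h_j^s/(2R)$. The probability that $g(x)$ lies in a given ball of radius $r$ is therefore at most
$$C(Rr/h_j^s)^m\le CR^{(s+1)m}(r/b^s)^m.\qquad∎$$

### A.7 Proof of Lemma 7

Write $p_i=p_t(\cdot|x_i)$, $q_j=q(\cdot|x_j')$, $w_{ij}=w(x_i,x_j')$ and $\mathsf s_i=\dot p_i(y_i)/p_i(y_i)$. Then $\partial_t\mathbb EH=\sum_i\mathbb E[H\mathsf s_i]$.

Fix everything except $y_i$ and $y_j'$. Since $H$ is symmetric in these two arguments,
$$\iint H\,\dot p_i(y)\,p_i(y')=\iint H\,p_i(y)\,\dot p_i(y').$$
Equivalently,
$$\mathbb E\Big[H\,\mathsf s_i\,w_{ij}\frac{p_i(y_j')}{q_j(y_j')}\Big]=\mathbb E\Big[H\,w_{ij}\frac{\dot p_i(y_j')}{q_j(y_j')}\Big].$$
Hence $\partial_t\mathbb EH=\mathbb E\big[H\,n_2^{-1}\sum_{i,j}W_{ij}\big]$, where
$$W_{ij}=\mathsf s_i\Big(1-w_{ij}\frac{p_i(y_j')}{q_j(y_j')}\Big)+w_{ij}\frac{\dot p_i(y_j')}{q_j(y_j')}.$$

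The two conditions on $w$, together with $\int\dot p_i=0$, show that $W_{ij}$ has conditional mean zero given $(x_i,y_i)$ and also given $(x_j',y_j')$. The $W_{ij}$ are therefore orthogonal, and the Cauchy–Schwarz inequality gives
$$|\partial_t\mathbb EH|^2\le\frac{n_1}{n_2}\,\mathbb EW_{11}^2.$$
Given $(x_i,y_i)$, the variable $w_{ij}p_i(y_j')/q_j(y_j')$ has mean one. Bounding its variance by its second moment gives the lemma. ∎

### A.8 Proof of Corollary 1

Sard's theorem [Sar42] states that a $C^k$ map from an open subset of $\mathbb R^{d'}$ to $\mathbb R^m$, with $k\ge\max\{1,d'-m+1\}$, has a Lebesgue-null set of critical values. Since $s>d-m+1$, the critical values of any $f\in\mathcal F$ on all closed faces form a compact null set.

Let $\mathcal B_\tau(f)$ be the set of values that are not $\tau$-regular. If $f_k\to f$ in $C^1$ and $\tau_k\to0$, then $\mathcal B_{\tau_k}(f_k)$ eventually lies in any given neighborhood of the critical values of $f$. As $\mathcal F$ is compact in $C^1$, it follows that
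$$\sup_{f\in\mathcal F}|\mathcal B_\tau(f)|\to0\qquad\text{as }\tau\to0.$$

By Hölder's inequality, the set of $x$ with $f(x)\in\mathcal B_\tau(f)$ has measure at most $L|\mathcal B_\tau(f)|^{1/3}$. The estimator is bounded and does not depend on $\tau$. Applying Theorem 1(a) and then letting $\tau\to0$ proves uniform consistency.

Under the priors of Section 5.3, $\Phi\circ g$ maps the uniform law to a density bounded by $2$. The density of $f_*(x_1)$ is therefore at most $2\prod_j\big(\pi\sqrt{1-u_j^2}\big)^{-1}$ on $(-1,1)^m$, which is in $L^{3/2}$. Both priors thus lie in the restricted class when $L$ is large.

Truncating an estimator to $[-1,1]^m$ does not increase its loss under these priors. The lower bound now follows from Theorem 1(b) and
$$\tfrac12\|\hat f-f_0\|_{L^2}^2+\tfrac12\|\hat f+f_0\|_{L^2}^2\ge\|f_0\|_{L^2}^2.\qquad∎$$
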